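\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\lP}{\ell^{\mathrm{P}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Sample path large deviations without exponential tightness for infinite-server queues in a random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider an initially empty infinite-server queue whose arrival rate, atomless service requirement distribution and work rate depend on a c\`adl\`ag background process. Jansen, Mandjes, De Turck and Wittevrongel multiplied the arrival rate by $n$ and obtained a large deviations principle (LDP) at one fixed time, without exponential tightness. We treat the whole path on a bounded interval, in the supremum norm. Our tail condition is that, for each $\epsilon>0$, the normalized total arrival intensity exceeds $\epsilon n^2$ with superexponentially small probability. Under this condition, an LDP for a two-time version of the random Poisson parameter gives an extended LDP for the path, in the sense of Borovkov and Mogulskii. The ordinary LDP then holds if and only if the rate function of the parameter is good. Under the same condition we give a criterion for the extended LDP that requires no LDP for the parameter. The tail condition is necessary when the environment is a random factor in the arrival rate. For finitely many times it is not needed.
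\end{abstract}

\section{Introduction}
An infinite-server queue in a random environment can behave unusually for two reasons: the environment may be unusual, or the arrivals and services may be unusual given the environment. When the arrival rate is unbounded, the first cause can make the queue arbitrarily large at no exponential cost. The rate function then has non-compact level sets. This happens in very simple models, for instance when the arrival rate has a gamma distribution.

Jansen, Mandjes, De Turck and Wittevrongel \cite{JMDW} showed that this lack of compactness does not prevent a large deviations principle (LDP) for the number of jobs at a fixed time. They raised the question of sample path large deviations. The usual route from fixed times to paths is exponential tightness, which is exactly what their setting lacks. This paper answers the question without it.

\emph{Model.} A c\`adl\`ag process $J_n$ describes the environment of the $n$th system. In state $x$, the Poisson arrival rate is $n\lambda(x)$, arriving jobs have service requirement distribution $B(x,\cdot)$, and each server works at rate $\mu(x)$. The distributions $B(x,\cdot)$ have no finite atoms; in \cite{JMDW} they are exponential. The system starts empty. We study $X_n=M_n/n$ on $[0,T]$, where $M_n(t)$ is the number of jobs at time $t$.

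\emph{Main result.} Let $n\Gamma_n(s,t)$ be the conditional mean, given $J_n$, of the number of jobs present at both times $s$ and $t$. Let $A_n=\int_0^T\lambda(J_n(s))\,\dd s$, and suppose that
\begin{equation}\tag{T}\label{T}
\lim_{n\to\infty}\frac1n\log\PP(A_n>\epsilon n^2)=-\infty\qquad\text{for every }\epsilon>0 .
\end{equation}
Theorem~\ref{thm:main} expresses the Laplace functionals of $X_n$, on the exponential scale, in terms of $\Gamma_n$. This needs no further assumption on the environment. If $\Gamma_n$ satisfies an LDP with rate function $\psi$, it follows that $X_n$ satisfies an extended LDP in the supremum norm. This is the usual statement, except that the upper bound uses shrinking neighborhoods of a set instead of its closure. The modification is unavoidable, because the ordinary LDP holds if and only if $\psi$ is good.

\emph{Literature.} Large deviations at a fixed time were studied for Markov environments in \cite{BM,BDM} and for resampled arrival rates in \cite{HLM}. The general result is \cite[Th.~3.4]{JMDW}: an LDP for $\Gamma_n(t,t)$, with a rate function that need not be good, implies an LDP for $X_n(t)$. Abstract results on mixtures are given in \cite{Biggins,Chaganty}.

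Without modulation, Blanchet, Chen and Lam \cite{BCL} proved a two-parameter sample path LDP for renewal arrivals. The closest process-level work with modulation is that of Dean, Ganesh and Crane \cite{DGC}; see also \cite{Schreiber} for Cox processes. They consider a stationary queue with Cox arrivals and i.i.d.\ service times, and prove an LDP for the occupancy measure in the weak topology. They assume that the arrival intensity satisfies an LDP with a good rate function. Both \cite{BCL} and \cite{DGC} work in an exponentially tight setting.

The extended LDP is due to Borovkov and Mogulskii \cite{BoMo}. Bazhba, Blanchet, Rhee and Zwart \cite{BBRZ} proved such a principle for L\'evy processes with Weibull jumps, and showed that the ordinary one fails there.

\emph{Contributions.} First, we obtain sample path large deviations in the supremum norm, with modulated service, under \eqref{T}. Exponential tightness of $A_n$ would keep the intensity of order one, whereas \eqref{T} lets it be of any order below $n^2$. For an unscaled environment, \eqref{T} says that $\sqrt{A_n}$ has all exponential moments, while exponential tightness of $A_n$ says that $A_n$ is bounded.

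Second, we show that \eqref{T} cannot be weakened. If the environment is a random factor in the arrival rate, then an extended LDP with any rate function forces \eqref{T} (Theorem~\ref{thm:sharp}).

Third, under \eqref{T} we replace the assumption of an LDP for the parameter by a necessary and sufficient condition, which is strictly weaker (Example~\ref{ex:noldp}).

Finally, two statements hold without \eqref{T}. One is an ordinary LDP at finitely many times, given an LDP for the parameter at those times (Theorem~\ref{thm:finite}); for a single time this is the theorem of \cite{JMDW}. The other gives the decay rate of the probability of a thin tube, for every unscaled environment (Corollary~\ref{cor:unscaled}).

\emph{Organization.} Section~\ref{sec:model} sets up the model, and Section~\ref{sec:ldp} contains the theorems. Sections~\ref{sec:unscaled} and~\ref{sec:scaled} apply them to unscaled and scaled environments, and Section~\ref{sec:discussion} lists what remains open. Appendix~\ref{app:laplace} relates LDPs to Laplace functionals. Appendix~\ref{app:poisson} proves the two estimates for Poisson processes that take the place of exponential tightness.

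\section{Model and problem description}\label{sec:model}
The process $J_n$ is c\`adl\`ag with values in a metric space. The functions $\lambda$ and $\mu$ are continuous and nonnegative, and $B$ is a probability kernel from the state space to $(0,\infty]$ with no atoms in $(0,\infty)$. A job that arrives at time $s$ with requirement $z$ leaves at time $u=\inf\{t:\int_s^t\mu(J_n(r))\,\dd r\ge z\}$. Given $J_n$, the arrivals are Poisson and the requirements are independent marks.

We identify a job with the point $(s,u)$ of $S=\{(s,u):0\le s\le T,\ s<u\le\infty\}$ and put $\chi_t(s,u)=1\{s\le t<u\}$. Let $\cM$ be the set of finite measures on $S$ whose two marginals have no atoms in $[0,T]$. We write $\pi(f)=\int f\,\dd\pi$ and $|\pi|=\pi(S)$. By the marking and mapping theorems, the jobs form, given $J_n$, a Poisson process $N_n$ on $S$ with mean measure $n\pi_n$. Here $\pi_n\in\cM$, $|\pi_n|=A_n$ and $X_n(t)=N_n(\chi_t)/n$. We use nothing else about the model.

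The \emph{parameter} of $\pi\in\cM$ is the continuous function $\gamma_\pi(s,t)=\pi(\chi_s\chi_t)$, so that $\Gamma_n=\gamma_{\pi_n}$. If $B(x,\cdot)$ is exponential with rate $\kappa(x)$, then
\begin{equation}\label{eq:Gamma}
\Gamma_n(s,t)=\int_0^s\lambda(J_n(r))\,e^{-\kappa(J_n(r))\int_r^t\mu(J_n(v))\,\dd v}\,\dd r,\qquad s\le t,
\end{equation}
and $\Gamma_n(t,t)$ is the random parameter $\phi_t(J_n)$ of \cite{JMDW}. Let $\cG$ be the closure of $\{\gamma_\pi:\pi\in\cM\}$ in $C([0,T]^2)$. Put $v_\gamma(s,t)=\gamma(s,s)+\gamma(t,t)-2\gamma(s,t)$, which equals $\pi(|\chi_t-\chi_s|)$ when $\gamma=\gamma_\pi$. Every $\gamma\in\cG$ is symmetric and satisfies
\begin{equation}\label{eq:gamma}
0\le\gamma(s,t)\le\gamma(t,t),\qquad|\gamma(r,t)-\gamma(r,s)|\le v_\gamma(s,t).
\end{equation}

Let $D$ be the space of real c\`adl\`ag functions on $[0,T]$, with the supremum norm $\|\cdot\|$ and the $\sigma$-algebra generated by the coordinates. The open $\delta$-neighborhood of $F\subset D$ is $F^\delta$. A rate function is a lower semi-continuous function with values in $[0,\infty]$, and it is good if its level sets are compact. On $D$ we also require it to be infinite at discontinuous paths. This is no restriction, since the jumps of $X_n$ have size $1/n$ almost surely.

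\begin{definition}[\cite{BoMo}]
The sequence $X_n$ satisfies an \emph{extended LDP} with rate function $I$ if, for every measurable $F\subset D$,
\begin{align*}
\liminf_{n\to\infty}\frac1n\log\PP(X_n\in F)&\ge-\inf_{\operatorname{int}F}I,\\
\limsup_{n\to\infty}\frac1n\log\PP(X_n\in F)&\le-\lim_{\delta\downarrow0}\inf_{F^\delta}I .
\end{align*}
It satisfies an \emph{(ordinary) LDP} if the last bound can be replaced by $-\inf_{\operatorname{cl}F}I$.
\end{definition}

An LDP implies an extended LDP, and the two agree if $I$ is good \cite[Lem.~4.1.6]{DZ}. In both cases $I$ is unique, as one sees by taking small balls. A \emph{test function} is a bounded, Lipschitz, measurable function $G\colon D\to\mathbb{R}$. By Lemma~\ref{lem:laplace}, the extended LDP is equivalent to $\frac1n\log\EE e^{-nG(X_n)}\to-\inf(G+I)$ for all test functions.

Under $\PP_\nu$, the letter $N$ denotes a Poisson process on $S$ with deterministic mean measure $\nu$. Under $\PP_{n\pi}$ we write $X(t)=N(\chi_t)/n$, and there $n$ may be any positive real number.

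\section{A sample path large deviations principle}\label{sec:ldp}
We first define the cost of a path given the parameter. Throughout, $\theta=\sum_i\theta_i\delta_{t_i}$ is a finitely supported signed measure on $[0,T]$, with total variation $|\theta|$. Write $\langle\theta,x\rangle=\sum_i\theta_ix(t_i)$ and $f_\theta=\sum_i\theta_i\chi_{t_i}$. For $\gamma=\gamma_\pi$ let
\[
\Lambda_\gamma(\theta)=\pi(e^{f_\theta}-1),\qquad m^\theta_\gamma(t)=\pi(\chi_te^{f_\theta}).
\]
We have $e^{f_\theta}=\prod_i(1+(e^{\theta_i}-1)\chi_{t_i})$, and a product of functions $\chi_t$ equals the product of the earliest and the latest one. So both quantities are linear combinations of values of $\gamma$, with coefficients of total size at most $e^{|\theta|}$. They therefore extend to $\cG$ as $e^{|\theta|}$-Lipschitz functions of $\gamma$. By continuity, $\Lambda_\gamma$ is convex for each $\gamma\in\cG$, and
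\begin{equation}\label{eq:derivative}
\Lambda_\gamma(\theta+r\delta_t)=\Lambda_\gamma(\theta)+(e^r-1)\,m^\theta_\gamma(t).
\end{equation}
For $x\in D$ and $K>0$ define
\[
\ell(\gamma;x)=\sup_\theta\,[\langle\theta,x\rangle-\Lambda_\gamma(\theta)],\qquad
\ell_K(\gamma;x)=\sup_{|\theta|\le K}[\langle\theta,x\rangle-\Lambda_\gamma(\theta)].
\]
Both are nonnegative. They are measurable, since countably many $\theta$ suffice by right-continuity. The function $\ell_K$ is $e^K$-Lipschitz in $\gamma$ and $K$-Lipschitz in $x$. By \eqref{eq:derivative} and convexity,
\begin{equation}\label{eq:tiltcost}
\ell(\gamma;m_\gamma^\theta)=\langle\theta,m_\gamma^\theta\rangle-\Lambda_\gamma(\theta),
\end{equation}
which equals $\pi(f_\theta e^{f_\theta}-e^{f_\theta}+1)$ when $\gamma=\gamma_\pi$. The choices $\theta=\pm\delta_t$ and $\theta=\pm r(\delta_t-\delta_s)$, $r>0$, give
\begin{gather}
|x(t)|\le\ell(\gamma;x)+(e-1)\gamma(t,t),\qquad(1-e^{-1})\gamma(t,t)\le\ell(\gamma;x)+x(t),\label{eq:size}\\
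r|x(t)-x(s)|\le\ell(\gamma;x)+(e^r-1)v_\gamma(s,t).\label{eq:modulus}
\end{gather}
In particular, the level sets of $\ell(\gamma;\cdot)$ are equicontinuous.

When $\Gamma_n$ satisfies an LDP in $\cG$ with rate function $\psi$, the rate function of $X_n$ will be
\begin{equation}\label{eq:I}
I(x)=\lim_{\delta\downarrow0}\ \inf_{\|y-x\|<\delta}\ \inf_{\gamma\in\cG}\,[\ell(\gamma;y)+\psi(\gamma)].
\end{equation}
The outer operations take the lower semi-continuous envelope.

Two preparations are needed. The first shows that a path of small truncated cost is close to the mean path of a tilted system.

\begin{lemma}\label{lem:tilt}
Let $\gamma\in\cG$, $x\in D$ and $\ell_K(\gamma;x)<K\delta$. Then there is a $\theta$ with $|\theta|<K$ such that $\|m^\theta_\gamma-x\|\le2\delta$ and $\ell(\gamma;m^\theta_\gamma)\le\ell_K(\gamma;x)$.
\end{lemma}
\begin{proof}
The paths $y$ with $\ell(\gamma;y)\le K\delta$ are equicontinuous and $x$ is c\`adl\`ag. Hence there is a finite set $\TT$ with the following property: each $t$ has an $s\in\TT$ such that $|x(t)-x(s)|\le\delta/2$ and $|y(t)-y(s)|\le\delta/2$ for all these $y$.

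Consider $U(\theta)=\langle\theta,x\rangle-\Lambda_\gamma(\theta)$ for $\theta$ supported on $\TT$. This function is smooth and concave, and $U(0)=0$. For $|\theta|\ge K$ we thus have $U(\theta)\le|\theta|\ell_K(\gamma;x)/K<\delta|\theta|$. So $U(\theta)-\delta|\theta|$ has a maximizer $\theta$, and $|\theta|<K$. Put $y=m^\theta_\gamma$. By \eqref{eq:derivative}, the first-order conditions say that $|x-y|\le\delta$ on $\TT$ and $\langle\theta,x-y\rangle=\delta|\theta|$. Then \eqref{eq:tiltcost} gives $\ell(\gamma;y)=U(\theta)-\delta|\theta|\le\ell_K(\gamma;x)$. The choice of $\TT$ gives $\|x-y\|\le2\delta$.
\end{proof}

For $\gamma=\gamma_\pi$, the density of $\PP_{ne^{f_\theta}\pi}$ with respect to $\PP_{n\pi}$ is $e^{n[\langle\theta,X\rangle-\Lambda_\gamma(\theta)]}$. This yields the usual change of measure inequality
\begin{equation}\label{eq:change}
\PP_{n\pi}(\|X-m^\theta_\gamma\|\le\delta)\ge e^{-n[\ell(\gamma;m^\theta_\gamma)+|\theta|\delta]}\,\PP_{ne^{f_\theta}\pi}(\|X-m^\theta_\gamma\|\le\delta).
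\end{equation}

The second preparation is a Laplace principle that is uniform over all deterministic inputs of mass $o(n^2)$. For a test function $G$ define
\[
\widehat G(\gamma)=\inf_{x\in D}[G(x)+\ell(\gamma;x)].
\]

\begin{proposition}\label{pr:uniform}
Let $G$ be a test function. Then $\widehat G$ is bounded and continuous on $\cG$. For each $\eta>0$ there are $\epsilon>0$ and $n_0$ such that
\[
\Big|\frac1n\log\EE_{n\pi}e^{-nG(X)}+\widehat G(\gamma_\pi)\Big|\le\eta
\]
for all $n\ge n_0$ and all $\pi\in\cM$ with $|\pi|\le\epsilon n^2$.
\end{proposition}
\begin{proof}
We may assume that $0\le G\le L$. Let $C$ be the Lipschitz constant of $G$. Fix $\delta\in(0,1)$, let $K=(L+1)/\delta$, and define $\widehat G_K$ like $\widehat G$, with $\ell_K$ in place of $\ell$. Since $\ell(\gamma;m^0_\gamma)=0$, we have $0\le\widehat G_K\le\widehat G\le L$.

Choose $x$ with $G(x)+\ell_K(\gamma;x)<\widehat G_K(\gamma)+\delta$. Then $\ell_K(\gamma;x)<K\delta$, and Lemma~\ref{lem:tilt} gives a $\theta$ with $|\theta|<K$ and
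\begin{equation}\label{eq:GK}
\widehat G(\gamma)\le G(m^\theta_\gamma)+\ell(\gamma;m^\theta_\gamma)\le\widehat G_K(\gamma)+(2C+1)\delta.
\end{equation}
So $\widehat G$ is a uniform limit of the Lipschitz functions $\widehat G_K$, and it is continuous.

Now let $\gamma=\gamma_\pi$ and $|\pi|\le\epsilon n^2$, where $\epsilon$ is small and $n$ is large, depending only on $\delta$ and $L$. We have $G(X)\ge\widehat G_K(\gamma)-(\ell_K(\gamma;X)\wedge L)$. Integrating the tail bound of Proposition~\ref{pr:upper}, we get
\[
\EE_{n\pi}e^{-nG(X)}\le e^{-n\widehat G_K(\gamma)}\,\EE_{n\pi}e^{n(\ell_K(\gamma;X)\wedge L)}\le e^{-n\widehat G_K(\gamma)}(1+3nLe^{n\delta}).
\]
For the lower bound, use \eqref{eq:change} with radius $\delta/(K+1)$ and with the $\theta$ of \eqref{eq:GK}. Apply Proposition~\ref{pr:ball} to $e^{f_\theta}\pi$, whose mass is at most $e^K|\pi|$. This gives
\[
\EE_{n\pi}e^{-nG(X)}\ge\exp\big(-n[G(m^\theta_\gamma)+\ell(\gamma;m^\theta_\gamma)+(C+1)\delta]\big).
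\]
By \eqref{eq:GK}, the two bounds prove the claim if $\delta$ is small enough.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider the queues of Section~\ref{sec:model} and assume \eqref{T}.
\begin{enumerate}
\item[(a)] For every test function $G$,
\[
\frac1n\log\EE e^{-nG(X_n)}-\frac1n\log\EE e^{-n\widehat G(\Gamma_n)}\longrightarrow0.
\]
Hence $X_n$ satisfies an extended LDP with a given rate function $I$ if and only if $\frac1n\log\EE e^{-n\widehat G(\Gamma_n)}\to-\inf(G+I)$ for all test functions $G$.
\item[(b)] If $\Gamma_n$ satisfies an LDP in $\cG$ with rate function $\psi$, good or not, then $X_n$ satisfies an extended LDP with the rate function \eqref{eq:I}.
\item[(c)] In the situation of (b), $X_n$ satisfies an ordinary LDP if and only if $\psi$ is good. In that case $I$ is good.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $0\le G\le L$. Both expectations are at least $e^{-nL}$, so by \eqref{T} the event $\{A_n>\epsilon n^2\}$ makes a negligible contribution to each. On its complement, condition on $J_n$ and apply Proposition~\ref{pr:uniform}. The second statement follows from Lemma~\ref{lem:laplace}(ii).

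(b) Since $\widehat G$ is bounded and continuous, Lemma~\ref{lem:laplace}(i) gives
\[
\frac1n\log\EE e^{-n\widehat G(\Gamma_n)}\to-\inf_\gamma\inf_x[G(x)+\ell(\gamma;x)+\psi(\gamma)].
\]
The right-hand side equals $-\inf(G+I)$ because $G$ is continuous. Now use (a).

(c) Suppose that $\psi$ is good. The set $\{I\le c\}$ lies in the closure of
\[
\{y:\ell(\gamma;y)\le c+1\text{ for some }\gamma\text{ with }\psi(\gamma)\le c+1\}.
\]
This set is bounded and equicontinuous by \eqref{eq:size} and \eqref{eq:modulus}. So $I$ is good, and the extended LDP is an ordinary one.

Conversely, suppose that $\{\psi\le c\}$ is not compact. We first show that $I$ is not good. If $\{\psi\le c\}$ is unbounded, then by \eqref{eq:gamma} so are the corresponding paths $m^0_\gamma$, and these lie in $\{I\le c\}$. Otherwise $\{\psi\le c\}$ is bounded but not equicontinuous. By \eqref{eq:gamma} it then contains parameters $\gamma_k$ with $v_k:=v_{\gamma_k}(s_k,t_k)$ bounded away from zero, where $|t_k-s_k|\to0$. Let $\theta_k=\delta_{t_k}-\delta_{s_k}$. As $f_{\theta_k}$ takes only the values $0$ and $\pm1$,
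\[
\langle\theta_k,m^{\theta_k}_{\gamma_k}-m^0_{\gamma_k}\rangle\ge(1-e^{-1})v_k,\qquad\ell(\gamma_k;m^{\theta_k}_{\gamma_k})\le v_k .
\]
These inequalities are immediate for parameters $\gamma_\pi$ and extend to $\cG$ by continuity. So the paths $m^{\theta_k}_{\gamma_k}$ and $m^0_{\gamma_k}$ lie in one level set of $I$, and together they are not equicontinuous.

In both cases some set $\{I\le c'\}$ is not totally bounded. It therefore contains paths $x_k$ with $\|x_k\|>\delta$ and mutual distances above $3\delta$, for some $\delta>0$. By the lower bound in (b), there are $n_1<n_2<\cdots$ with $\PP(\|X_{n_k}-x_k\|\le\delta)\ge e^{-n_k(c'+1)}$. The set
\[
F=\bigcup_k\{y\in D:\|y-x_k\|\le\delta,\ y(0)=0,\ n_ky\text{ is integer-valued}\}
\]
is closed and measurable, and it contains no continuous path. Thus every rate function is infinite on $F$. But $\limsup\frac1n\log\PP(X_n\in F)\ge-c'-1$, so no ordinary LDP holds.
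\end{proof}

Neither \eqref{T} nor the obstruction in (c) is present at finitely many times. In the next theorem, paths and parameters are restricted to $\TT$ and $\TT^2$, the closure defining $\cG$ is taken after restriction, and $\theta$ is supported on $\TT$. For a single time, $\ell$ becomes the Poisson rate function $\lP(p;a)=\sup_r[ra-p(e^r-1)]$, and we recover \cite[Th.~3.4]{JMDW}. The upper bound follows the plan used there, a Chernoff bound followed by Varadhan's Lemma.

\begin{theorem}\label{thm:finite}
Let $\TT\subset[0,T]$ be finite. If $(\Gamma_n(s,t))_{s,t\in\TT}$ satisfies an LDP with rate function $\psi$, good or not, then $(X_n(t))_{t\in\TT}$ satisfies an ordinary LDP with rate function $I(x)=\inf_\gamma[\ell(\gamma;x)+\psi(\gamma)]$.
\end{theorem}
\begin{proof}
Let $F$ be closed and $L>0$, and put $g(\gamma)=L\wedge\inf_{x\in F}\ell(\gamma;x)$. By \eqref{eq:gamma} and \eqref{eq:size}, along a sequence with $\ell(\gamma_k;x_k)$ bounded, $\gamma_k$ is bounded if and only if $x_k$ is. Since $\ell$ is jointly lower semi-continuous, passing to subsequences shows that $g$ and $I$ are lower semi-continuous.

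Classify the jobs by the nonempty set of times in $\TT$ at which they are present. There are $d\le|\TT|^2$ classes. Given $J_n$, their sizes $P_j$ are independent Poisson variables, with means $np_j$ say. Then
\[
n\ell(\Gamma_n;X_n)\le\sum_jY_j,\qquad Y_j=n\lP(p_j;P_j/n).
\]
The Chernoff bound gives $\PP(Y_j>r\mid J_n)\le2e^{-r}$, so $\EE[e^{(1-1/n)Y_j}\mid J_n]\le2n$. Hence $\PP(X_n\in F\mid J_n)\le(2n)^de^Le^{-ng(\Gamma_n)}$. Lemma~\ref{lem:laplace}(i) and $L\to\infty$ give the upper bound.

For the lower bound, fix $\delta>0$ and $\gamma,x$ with $\ell(\gamma;x)+\psi(\gamma)<\infty$. The proof of Lemma~\ref{lem:tilt}, with $K$ large, gives a $\theta$ with $\|m^\theta_\gamma-x\|\le\delta$ and $\ell(\gamma;m^\theta_\gamma)\le\ell(\gamma;x)$. Apply \eqref{eq:change}, with an arbitrarily small radius, to those $\pi$ for which $\gamma_\pi$ lies in a small ball around $\gamma$. By Chebyshev's inequality, the probability on its right-hand side tends to one, uniformly in these $\pi$. Both $m^\theta_{\gamma'}$ and $\ell(\gamma';m^\theta_{\gamma'})$ are continuous in $\gamma'$. The lower bound for $\Gamma_n$ now gives
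\[
\liminf_{n\to\infty}\frac1n\log\PP(\|X_n-x\|<2\delta)\ge-\ell(\gamma;x)-\psi(\gamma).\qedhere
\]
\end{proof}

There is a heuristic reason for the scale $n^2$ in \eqref{T}. Lifshits and Setterqvist \cite{LS} showed that following a Brownian path of duration $V$ within distance $b$ takes energy of order $V/b^2$. Here $V=nA_n$ and $b=\delta n$. So the paths near a typical realization have energy of order $A_n/(\delta^2n)$, which is $o(n)$ exactly when $A_n=o(n^2)$.

The next theorem proves that this threshold is the right one. It covers, for instance, the M/M/$\infty$ queue with a random arrival rate, where $J_n\equiv Z_n$, $\lambda(x)=x$, and $\kappa$ and $\mu$ are constant.

\begin{theorem}\label{thm:sharp}
Suppose that $\pi_n=Z_n\pi_0$, where $\pi_0\in\cM$ is fixed and nonzero and the $Z_n$ are nonnegative random variables. If $X_n$ satisfies an extended LDP with any rate function, then \eqref{T} holds. In particular, if $Z_n$ satisfies an LDP, then $X_n$ satisfies an extended LDP if and only if \eqref{T} holds.
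\end{theorem}
\begin{proof}
We may take $|\pi_0|=1$, so that $A_n=Z_n$. Write $\gamma_0=\gamma_{\pi_0}$. Almost every job is present at some rational time, so there is a $t_*$ with $p=\gamma_0(t_*,t_*)>0$. Fix $L,\epsilon>0$. Choose an integer $Q$ with $p\sqrt Q/6-3/p-25/p^2\ge L$, and put
\[
K=(2Q+3/p)/\sqrt\epsilon,\qquad g(x)=\inf_{z\ge0}\ell_K(z\gamma_0;x).
\]
The function $g$ is measurable and $K$-Lipschitz. A Chernoff bound given $Z_n$ shows that $\PP(\|X_n-x\|\le\delta)\le e^{-n[g(x)-K\delta]}$. So the rate function is at least $g$, and the extended upper bound gives $\limsup\frac1n\log\PP(g(X_n)\ge L)\le-L$. Since $L$ and $\epsilon$ are arbitrary, it suffices to prove that
\begin{equation}\label{eq:claim}
\PP_{nz\pi_0}(g(X)\ge L)\ge p^2/60\qquad\text{for all large }n\text{ and all }z>\epsilon n^2 .
\end{equation}

Let $d=Qn$. The marginals of $\pi_0$ have no atoms in $[0,T]$, so we can choose $0=t_0\le\dots\le t_d=t_*$ with $v_j:=v_{\gamma_0}(t_{j-1},t_j)\le2/d$. Note that $p\le\sum_jv_j\le2$. Put
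\[
Y(t)=X(t)-z\gamma_0(t,t),\qquad\Delta_j=Y(t_j)-Y(t_{j-1}),\qquad\Sigma=\sum_j|\Delta_j|.
\]
Each $n\Delta_j$ is a centered difference of independent Poisson variables. Its variance is $s_j^2=nzv_j\le2z/Q$ and its fourth moment is $3s_j^4+s_j^2$. By H\"older's inequality, $\EE|n\Delta_j|\ge s_j^2/(3s_j^2+1)^{1/2}$. For $z\ge Q$ we obtain
\[
\EE\Sigma\ge p\sqrt{Qz/7},\qquad\EE\Sigma^2\le d\sum_js_j^2/n^2\le2Qz.
\]
By the Paley--Zygmund and Chebyshev inequalities, the event
\[
\Sigma\ge p\sqrt{Qz}/6,\qquad|Y(t_*)|\le\sqrt z
\]
has probability at least $p^2/56-1/n$. We show that $g(X)\ge L$ on this event.

Let $a=z^{-1/2}$ and $\theta=a\sum_j\operatorname{sgn}(\Delta_j)(\delta_{t_j}-\delta_{t_{j-1}})$. A job enters and leaves at most once, so $|f_\theta|\le2a$. Hence $|\Lambda_{\gamma_0}(\theta)|\le e^{2a}-1$ and $m^\theta_{\gamma_0}(t_*)\ge pe^{-2a}$. For large $n$ the number $a$ is small, and \eqref{eq:derivative} gives an $r$ with $|r|\le3a/p$ such that $\theta'=\theta+r\delta_{t_*}$ satisfies $\Lambda_{\gamma_0}(\theta')=0$. Then $\Lambda_{z'\gamma_0}(\theta')=0$ for every $z'\ge0$. Also $|\theta'|\le a(2Qn+3/p)\le K$. Finally $|f_{\theta'}|\le5a/p\le1$, so that $0=\pi_0(e^{f_{\theta'}}-1)\le\pi_0(f_{\theta'})+25a^2/p^2$. Therefore
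\[
g(X)\ge\langle\theta',X\rangle=a\Sigma+rY(t_*)+z\pi_0(f_{\theta'})\ge\frac{p\sqrt Q}{6}-\frac3p-\frac{25}{p^2}\ge L .
\]
This proves \eqref{eq:claim}. The last statement follows from Theorem~\ref{thm:main}(b), because $z\mapsto z\gamma_0$ is a homeomorphism onto a closed subset of $\cG$.
\end{proof}

\section{Examples: unscaled environments}\label{sec:unscaled}
In this section $J_n=J$ for all $n$, and we write $\Gamma$ and $A$ for $\Gamma_n$ and $A_n$. Let $\cR\subset\cG$ be the support of the law of $\Gamma$. It is the path version of the set of attainable parameters in \cite{JMDW}. The constant sequence $\Gamma$ satisfies an LDP with $\psi=0$ on $\cR$ and $\psi=\infty$ elsewhere. So $I$ is the lower semi-continuous envelope of $\inf_{\gamma\in\cR}\ell(\gamma;\cdot)$.

\begin{corollary}\label{cor:unscaled}
Let $J$ be any c\`adl\`ag background process. For every $x\in D$,
\[
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\frac1n\log\PP(\|X_n-x\|<\delta)=-I(x),
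\]
and the same holds with $\limsup$. If moreover $\EE e^{c\sqrt A}<\infty$ for all $c>0$, then $X_n$ satisfies an extended LDP with rate function $I$, and it satisfies an ordinary LDP if and only if $\cR$ is compact.
\end{corollary}
\begin{proof}
The moment condition is equivalent to \eqref{T}, so the second sentence follows from Theorem~\ref{thm:main}. We prove the first.

Let $G$ be a test function and $\eta>0$. The event $\widehat G(\Gamma)<\inf_\cR\widehat G+\eta$ has positive probability, and $\PP(A\le\epsilon n^2)\to1$. Proposition~\ref{pr:uniform} therefore gives $\liminf\frac1n\log\EE e^{-nG(X_n)}\ge-\inf(G+I)$. As in the proof of Lemma~\ref{lem:laplace}(ii), this implies the lower bound for balls.

A Chernoff bound given $J$ shows that
\[
\PP(\|X_n-x\|<\delta)\le\exp\Big(-n\Big[\inf_{\gamma\in\cR}\ell_K(\gamma;x)-K\delta\Big]\Big).
\]
If $\inf_\cR\ell_K(\gamma;x)<c$ for all $K$, then Lemma~\ref{lem:tilt} with $\delta=c/K$ yields $I(x)\le c$. Thus $\sup_K\inf_\cR\ell_K(\gamma;x)\ge I(x)$, which gives the upper bound.
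\end{proof}

The first example shows that fixed times and thin tubes do not determine the behavior on path space.

\begin{example}
Let $T=1$, $\mu=0$, $\lambda(x)=x$ and $J\equiv Z$, where $\PP(Z>z)=e^{-z^\beta}$ with $\beta>0$. Then $\cR=\{z\gamma_0:z\ge0\}$ with $\gamma_0(s,t)=s\wedge t$. As in Mogulskii's Theorem \cite[Sec.~5.1]{DZ}, $\ell(z\gamma_0;x)=\int_0^1\lP(z;\dot x(t))\,\dd t$ if $x$ is absolutely continuous and nondecreasing with $x(0)=0$, and it is infinite otherwise. The minimum over $z$ is attained at $z=x(1)$, which depends continuously on $x$. So no envelope is needed, and for these paths
\[
I(x)=\int_0^1\dot x(t)\log\frac{\dot x(t)}{x(1)}\,\dd t ,
\]
with $I(0)=0$. The finite-dimensional LDPs and the tube asymptotics hold for every $\beta$ and do not depend on it. The ordinary LDP fails for every $\beta$. By Theorem~\ref{thm:sharp}, the extended LDP holds if and only if $\beta>1/2$.
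\end{example}

\begin{example}
As in \cite[Sec.~4]{JMDW}, let $J$ be the number of jobs in an initially empty infinite-server queue that is modulated by a finite irreducible Markov chain and has a nonzero arrival rate. Then $\sup_{t\le T}J(t)$ is dominated by a Poisson variable. So the extended LDP holds whenever $\lambda(x)=O(1+x^2)$. For $\lambda(x)=x$ and exponential service with $\kappa=\mu=1$, the set $\cR$ is unbounded and the ordinary LDP fails.

Similarly, if $J$ is a Brownian motion, then $\sup_{t\le T}|J(t)|$ has Gaussian tails. The extended LDP then holds whenever $\lambda(x)=O(1+|x|^q)$ for some $q<4$.
\end{example}

\section{Examples: scaled environments}\label{sec:scaled}
We give one example in which Theorem~\ref{thm:main}(c) yields an ordinary LDP, and one in which the parameter satisfies no LDP.

\begin{example}
As in \cite[Sec.~5]{JMDW}, let $J_n(s)=W(s/n)$ for a standard Brownian motion $W$, and let the service requirements be exponential with continuous $\kappa$. By \eqref{eq:Gamma}, $\Gamma_n$ is a continuous function $\Gamma(J_n)$ of $J_n\in C[0,T]$, and so is $A_n$. Schilder's Theorem and the contraction principle give LDPs with good rate functions for both. The LDP for $A_n$ implies \eqref{T}. Hence $X_n$ satisfies an ordinary LDP with the good rate function \eqref{eq:I}, where
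\[
\psi(\gamma)=\inf\Big\{\frac12\int_0^T\dot f(s)^2\,\dd s:\ f\text{ absolutely continuous},\ f(0)=0,\ \Gamma(f)=\gamma\Big\}.
\]
\end{example}

\begin{example}\label{ex:noldp}
Let $\pi_n=Z_n\pi_0$ with $|\pi_0|=1$, and let $Z$ be uniform on $\{1,4\}$. For odd $n$ put $Z_n=Z$. For even $n$ put $Z_n=2$ on an independent event of probability $e^{-n}$, and $Z_n=Z$ otherwise. The probability of a small neighborhood of $2$ alternates between $0$ and $e^{-n}$. So $\Gamma_n$ satisfies no LDP, and neither does $\Gamma_n(t,t)$ when $\pi_0(\chi_t)>0$.

Given $Z_n=z$, the likelihood of a configuration of $k$ jobs is proportional to $e^{-nz}z^k$. The inequality between the geometric and arithmetic means gives
\[
e^{-2n}2^k\le e^{n/2}\cdot\tfrac12\big(e^{-n}+e^{-4n}4^k\big).
\]
Hence the probability of any event for $X_n$ lies between $1-e^{-n}$ and $1+e^{-n/2}$ times its probability in the unscaled environment $Z$. By Corollary~\ref{cor:unscaled}, $X_n$ satisfies an ordinary LDP. So the criterion in Theorem~\ref{thm:main}(a) is strictly weaker than an LDP for the parameter.
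\end{example}

\section{Discussion and open problems}\label{sec:discussion}
Given an LDP for the parameter, the results distinguish three levels. At finitely many times the ordinary LDP always holds. On path space the extended LDP holds under \eqref{T}. Under \eqref{T}, the ordinary LDP on path space holds exactly when the parameter has a good rate function.

We proved the necessity of \eqref{T} only when the environment is a random factor in the arrival rate. This shows that no weaker condition on the laws of $A_n$ alone can suffice. It does not exclude that particular environments satisfy the extended LDP without \eqref{T}, and we do not characterize these. We also have not treated stationary queues or service requirement distributions with finite atoms.

\appendix
\section{Laplace functionals}\label{app:laplace}
The following lemma is a variant of the results of Varadhan and Bryc \cite[Secs.~4.3, 4.4]{DZ}. We include the proof because our rate functions need not be good.

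\begin{lemma}\label{lem:laplace}
(i) Let $Y_n$ satisfy an LDP in a metric space with rate function $\psi$. If $g$ is bounded and lower semi-continuous, then $\limsup\frac1n\log\EE e^{-ng(Y_n)}\le-\inf(g+\psi)$. If $g$ is bounded and continuous, the limit exists and equals $-\inf(g+\psi)$.

(ii) The sequence $X_n$ satisfies an extended LDP with rate function $I$ if and only if $\frac1n\log\EE e^{-nG(X_n)}\to-\inf(G+I)$ for every test function $G$.
\end{lemma}
\begin{proof}
(i) Let $0\le g\le L$ and $\eta>0$. Then
\[
\EE e^{-ng(Y_n)}\le\sum_{j=1}^{\lceil L/\eta\rceil}e^{-n(j-1)\eta}\,\PP(g(Y_n)\le j\eta).
\]
On the closed set $\{g\le j\eta\}$ we have $\psi\ge\inf(g+\psi)-j\eta$. This gives the upper bound. For continuous $g$, restricting the expectation to a small ball gives the lower bound.

(ii) The same argument proves the `only if' part, because $\{G\le j\eta\}^\delta\subset\{G\le(j+1)\eta\}$ for small $\delta$.

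For the converse, first take $G=L\min\{1,\|\cdot-x\|/\delta\}$ with $L>I(x)$. Then $\EE e^{-nG(X_n)}\le\PP(\|X_n-x\|<\delta)+e^{-nL}$ and $\inf(G+I)\le I(x)$. This gives the lower bound. Next suppose that $\inf_{F^\delta}I\ge c$ with $0<c<\infty$, and take
\[
G=c\,\big(1-\operatorname{dist}(\cdot,\{I<c\})/\delta\big)_+ .
\]
This function is measurable, since $\{I<c\}$ consists of continuous paths and is therefore separable. It vanishes on $F$, and $G+I\ge c$. Hence $\limsup\frac1n\log\PP(X_n\in F)\le-c$.
\end{proof}

\section{Estimates for Poisson processes}\label{app:poisson}
Let $\varphi(p)=e^p-1-p$ and $h(q)=(1+q)\log(1+q)-q$. For $p,q\ge0$ we have $pq\le\varphi(p)+h(q)$ and $\varphi(-p)\le\varphi(p)\le p^2e^p/2$. We also use the following entropy bound \cite[Th.~2.7.5]{VW}. There is a universal constant $C_0$ such that, for every probability measure $Q$ on $\mathbb{R}$ and every $r>0$, the monotone functions $\mathbb{R}\to[0,1]$ can be covered by at most $e^{C_0/r}$ balls of radius $r$ in $L^2(Q)$.

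We begin with a Poisson counterpart, with an exponential tail bound, of the energy estimate in \cite{LS}.

\begin{lemma}\label{lem:polygon}
Let $\Pi$ be a Poisson process on $[0,T]$ whose mean measure $\alpha$ is atomless and has total mass $V<\infty$. Let $b\ge1$. There is a random function $w$ such that
\[
\sup_{t\le T}\Big|\Pi[0,t]-\alpha[0,t]-\int_0^tw\,\dd\alpha\Big|\le3b
\]
and $\PP\big(\int h(|w|/2)\,\dd\alpha>4r+24V/b^2\big)\le e^{-r}$ for all $r\ge0$.
\end{lemma}
\begin{proof}
After a time change, we may work on $[0,V]$ with a compensated unit rate Poisson process $W$ defined on $[0,\infty)$. Let $\tau_0=0$, and let $\tau_j$ be the first time after $\tau_{j-1}$ at which $|W-W(\tau_{j-1})|\ge b$. The variables $\sigma_j=\tau_j-\tau_{j-1}$ are i.i.d., and $|W(\tau_j)-W(\tau_{j-1})|\le2b$. Put $w=(W(\tau_j)-W(\tau_{j-1}))/\sigma_j$ on $(\tau_{j-1},\tau_j]$ if $\tau_j\le V$, and $w=0$ elsewhere. Then the first claim holds, and
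\[
\int_0^Vh(|w(s)|/2)\,\dd s\le\sum_{j:\tau_j\le V}E_j,\qquad E_j=\sigma_jh(b/\sigma_j).
\]
The maximal inequality for the exponential martingales gives $\PP(\sigma_1\le s)\le2e^{-sh(b/s)}$. The function $s\mapsto sh(b/s)$ decreases continuously from $\infty$ to $0$. Hence $\PP(E_1\ge r)\le2e^{-r}$, and $\EE e^{E_1/2}\le3$. Kolmogorov's inequality gives $\PP(\sigma_1\le b^2/6)\le1/6$, so $\EE e^{-12\sigma_1/b^2}\le1/6+e^{-2}\le1/3$. By Cauchy--Schwarz, $\EE e^{E_1/4-6\sigma_1/b^2}\le1$. Thus $\exp(\sum_{j\le k}E_j/4-6\tau_k/b^2)$, $k\ge0$, is a nonnegative supermartingale starting at $1$. It ever exceeds $e^r$ with probability at most $e^{-r}$.
\end{proof}

The next proposition says that taking the supremum over $|\theta|\le K$ costs almost nothing in the Chernoff bound, as long as the mass is $o(n^2)$. Bounding a supremum of likelihood ratios through a net is a standard device in statistics; see for instance \cite{WS}. Here the constant in the exponent must be exact, and Lemma~\ref{lem:polygon} makes the remainder small enough for that.

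\begin{proposition}\label{pr:upper}
For all $K,L,\eta>0$ there are $\epsilon>0$ and $n_0$ such that
\[
\PP_{n\pi}(\ell_K(\gamma_\pi;X)\ge c)\le3e^{-n(c-\eta)}
\]
for all real $n\ge n_0$, all $c\in[0,L]$ and all $\pi\in\cM$ with $|\pi|\le\epsilon n^2$.
\end{proposition}
\begin{proof}
We first fix constants that depend only on $K$, $L$ and $\eta$. Let $\eta'=\eta/5$, and choose $\rho\in(0,1)$ with $(1-\rho)L\le\eta'$. Put
\begin{gather*}
\beta=\frac{\eta'}{12K},\qquad R=\frac{16(L+1)}{\eta'},\\
C_1=\frac{e^{2K/(1-\rho)}}{(1-\rho)^2},\qquad C_2=Re^{2KR},\qquad\zeta=\frac{\eta'}{C_1+C_2}.
\end{gather*}
Let $n\ge1/\beta$ and $\epsilon\le\beta^2/6$. Write $\nu=n\pi$, $\widetilde N=N-\nu$ and $U(\theta)=\widetilde N(f_\theta)-\nu(\varphi(f_\theta))$. Then $\EE e^{U(\theta)}=1$ and $n\ell_K(\gamma_\pi;X)=\sup_{|\theta|\le K}U(\theta)$.

\emph{The net.} We have $f_\theta(s,u)=g_\theta(s)-g_\theta(u)$, where $g_\theta(r)=\theta([r,T])$ for $r\le T$ and $g_\theta(r)=0$ for $r>T$. Let $\alpha_1,\alpha_2$ be the marginals of $\nu$ restricted to $[0,T]$, and let $\alpha=\alpha_1+\alpha_2$. Each $\alpha_i$ has mass at most $\epsilon n^3$. For $|\theta|\le K$, the function $g_\theta$ is a difference of two monotone functions with values in $[0,K]$. The entropy bound therefore gives a deterministic set $\mathcal N\subset\{|\theta|\le K\}$ with $\log|\mathcal N|\le CKn\sqrt{\epsilon/\zeta}$, for a universal $C$, such that each $\theta$ with $|\theta|\le K$ has a $\theta'\in\mathcal N$ with
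\[
\alpha(g_\vartheta^2)\le\zeta n,\qquad\text{where }\vartheta=\theta-\theta'.
\]
We decrease $\epsilon$ so that $\log|\mathcal N|\le\eta'n$. Note that $|\vartheta|\le2K$ and $\nu(f_\vartheta^2)\le2\zeta n$. By convexity,
\[
\varphi(\rho f_{\theta'})\le\rho\varphi(f_\theta)+(1-\rho)\varphi\big(-\rho f_\vartheta/(1-\rho)\big),
\]
and the last term has $\nu$-integral at most $C_1\zeta n$. Hence
\begin{equation}\label{eq:net}
\rho U(\theta)\le U(\rho\theta')+|\widetilde N(f_\vartheta)|+C_1\zeta n .
\end{equation}

\emph{The remainder.} Apply Lemma~\ref{lem:polygon} with $b=\beta n$ to each marginal of $N$ on $[0,T]$. This gives functions $w_1,w_2$. Outside an event of probability at most $2e^{-Ln}$, both integrals $\alpha_i(h(|w_i|/2))$ are at most $4(L+1)n$. Use $|gw|\le\frac2R[\varphi(R|g|)+h(|w|/2)]$. Outside that event we get, for all the $\vartheta$ above simultaneously,
\begin{align*}
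|\widetilde N(f_\vartheta)|&\le\sum_{i=1}^2\big(3b|\vartheta|+\alpha_i(|g_\vartheta w_i|)\big)\\
&\le12K\beta n+C_2\zeta n+\frac{16(L+1)n}{R}=2\eta'n+C_2\zeta n .
\end{align*}

\emph{Conclusion.} Together with \eqref{eq:net}, this gives
\[
\rho n\ell_K(\gamma_\pi;X)\le\max_{\theta'\in\mathcal N}U(\rho\theta')+3\eta'n
\]
outside the exceptional event. There, $\ell_K(\gamma_\pi;X)\ge c$ implies that $U(\rho\theta')\ge n(c-4\eta')$ for some $\theta'\in\mathcal N$. By Markov's inequality, the probability in question is at most $2e^{-Ln}+e^{\eta'n}e^{-n(c-4\eta')}\le3e^{-n(c-\eta)}$.
\end{proof}

Finally we need a lower bound on the probability that $X$ stays near its mean. A law of large numbers does not give this, because the fluctuations of $X$ can be of order $\sqrt{|\pi|/n}$, which may be large. We instead split the input into independent layers, and let each layer cancel the fluctuation of the previous one.

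\begin{proposition}\label{pr:ball}
For each $\delta>0$ there are $\epsilon>0$ and $n_0$ such that
\[
\PP_{n\pi}\big(\|X-m^0_{\gamma_\pi}\|\le\delta\big)\ge e^{-\delta n}
\]
for all $n\ge n_0$ and all $\pi\in\cM$ with $|\pi|\le\epsilon n^2$.
\end{proposition}
\begin{proof}
\emph{One layer.} Let $K=1/7$ and $\beta=\delta/13$. Apply Proposition~\ref{pr:upper} with $c=L=K\beta$ and $\eta=K\beta/2$, and then Lemma~\ref{lem:tilt} with $\beta$ in place of $\delta$. Use also \eqref{eq:tiltcost} and the inequality $(e^f-1)^2\le3(fe^f-e^f+1)$ for $|f|\le K$. We obtain $\epsilon_0,\bar r>0$ with the following property. If $r\ge\bar r$, $\nu'\in\cM$ and $|\nu'|\le\epsilon_0r^3$, then with $\PP_{\nu'}$-probability at least $1/2$ there is a $\theta$ with
\begin{equation}\label{eq:success}
|\theta|<K,\qquad\sup_t|N(\chi_t)-\nu'(\chi_te^{f_\theta})|<3\beta r,\qquad\nu'\big((e^{f_\theta}-1)^2\big)<\beta r .
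\end{equation}
These strict inequalities survive small changes in the weights and locations of $\theta$, because $\nu'\in\cM$. We may thus choose $\theta$ measurably, as the first suitable element of a fixed countable list.

\emph{The recursion.} Let $\epsilon=\epsilon_0/2$, $\nu=n\pi$, $\nu_k=2^{-k}\nu$ and $r_k=2^{-k/3}n$. Then $|\nu_k|\le\epsilon r_k^3$ and $\sum_{k\ge1}r_k\le4n$. For large $n$, let $q\ge1$ be the largest integer with $r_q\ge\bar r$. Then $q=O(\log n)$ and $|\nu_q|\le\epsilon_0\bar r^3$. Write $N=N_1+\dots+N_q+N'$, with independent Poisson processes whose mean measures are $\nu_1,\dots,\nu_q$ and $\nu_q$.

Put $w_1=0$. Suppose that $w_k$ is a function on $S$ with $|w_k|\le1/2$, determined by $N_1,\dots,N_{k-1}$. Let $\nu_k'=(1+w_k)\nu_k$, so that $|\nu'_k|\le\epsilon_0r_k^3$. We say that step $k$ succeeds if \eqref{eq:success} has a solution $\theta$ for $(N_k,\nu'_k,r_k)$. In that case put $f_k=f_\theta$ and
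\[
w_{k+1}=-2(e^{f_k}-1)(1+w_k).
\]
Then $|w_{k+1}|\le3(e^{1/7}-1)\le1/2$, and
\begin{align}
\nu_{k+1}(w_{k+1}^2)&\le3\nu_k'\big((e^{f_k}-1)^2\big)\le3\beta r_k,\label{eq:energy}\\
e^{f_k}\nu'_k&=\nu_k+w_k\nu_k-w_{k+1}\nu_{k+1}.\label{eq:telescope}
\end{align}

\emph{The probability of success.} Condition on the first $k-1$ layers, and suppose that these steps succeeded. If $N_k$ had mean measure $\nu_k'$, step $k$ would succeed with probability at least $1/2$. The density of $\PP_{\nu_k'}$ with respect to $\PP_{\nu_k}$ has second moment $e^{\nu_k(w_k^2)}$ under $\PP_{\nu_k}$. By Cauchy--Schwarz, the true conditional probability of success is at least $\frac14e^{-\nu_k(w_k^2)}$. By \eqref{eq:energy}, the event that all $q$ steps succeed and $N'=0$ has probability at least
\[
4^{-q}\exp(-12\beta n-\epsilon_0\bar r^3).
\]
This is at least $e^{-\delta n}$ for large $n$. On this event, \eqref{eq:telescope} gives
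\[
\sum_{k\le q}e^{f_k}\nu'_k=\nu-\nu_q-w_{q+1}\nu_{q+1}.
\]
Summing the bounds in \eqref{eq:success}, we find that $\sup_t|N(\chi_t)-\nu(\chi_t)|\le12\beta n+2\epsilon_0\bar r^3$. This is at most $\delta n$ for large $n$.
\end{proof}

\end{document}
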